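\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\operatorname{\mathsf E}}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathfrak X}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\vp}{\varepsilon}

\title{Rosenthal-type inequalities for martingales: dependence on the smoothness constant, and exact bounds of order $2<t\le3$ in $L^p$, $p>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explicit Rosenthal-type bounds of every order $t>2$ are obtained for martingales in $(2,D)$-smooth Banach spaces whose conditional variances have a bounded sum. The coefficient of the variance term can be brought arbitrarily close to the $t$th moment of the chi distribution with $D^2$ degrees of freedom. For $(2,D)$-smooth seminorms this coefficient is optimal, and for $2<t\le3$ the whole bound is exact. For norms of $(2,D)$-smooth spaces, the $t$th root of the coefficient is asymptotically optimal as $t+D\to\infty$. In each infinite-dimensional $L^p$ with $2<p<\infty$, the optimal coefficient is found for all $t>2$, and the exact bound for $2<t\le3$.
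\end{abstract}

\section{Introduction, summary, and discussion}

Consider a martingale $0=S_0,S_1,\dots,S_n$ in a real separable Banach space $(\X,\|\cdot\|)$, with differences $X_i$. Write $\E_{i-1}$ for the conditional expectation given the past at time $i-1$. We suppose throughout that, for a real number $B\ge0$,
\begin{equation}\label{cond}
 v_1+\dots+v_n\le B^2\quad\text{a.s.,}\qquad\text{where }v_i:=\E_{i-1}\|X_i\|^2 .
\end{equation}
Put $A^{(t)}:=\sum_i\E\|X_i\|^t$.

For $D\ge1$, call a seminorm $N$ on $\X$ \emph{$(2,D)$-smooth} if, for all $x,y\in\X$,
\begin{equation}\label{smooth}
 N(x)\le\|x\|,\qquad N(x+y)^2+N(x-y)^2\le2N(x)^2+2D^2\|y\|^2 .
\end{equation}
The space is $(2,D)$-smooth in the sense of \cite{pin94} when $N=\|\cdot\|$ has this property. For example, $L^p$ with $2\le p<\infty$ is $(2,\sqrt{p-1})$-smooth.

Let $\chi_d^2$ have the chi-squared law with $d$ degrees of freedom, where $d$ need not be an integer and $\chi_0:=0$. For $d>0$ put
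\[
 \mu_t(d):=\E\chi_d^t=2^{t/2}\,\Gamma\big(\tfrac{t+d}2\big)\big/\Gamma\big(\tfrac d2\big).
\]
For $t>2$, call a pair $(\al,\la)$ \emph{$t$-admissible} if
\[
 (1+x)^t\le1+tx+\al\tbinom t2x^2+\la x^t\quad\text{for all }x\ge0 .
\]
This forces $\al,\la\ge1$. Comparing second derivatives shows that $(1,1)$ is admissible for $t\le3$, and that $\big((1-\theta)^{3-t},\theta^{3-t}\big)$ is admissible for $t>3$ and $0<\theta<1$.

\begin{theorem}\label{th:main}
Let $N$ be $(2,D)$-smooth and let $t>2$. Put $m:=\lceil t/2\rceil-1$, $t_j:=t-2j$, and $s:=t_{m-1}\in(2,4]$. For $0\le j<m$, choose a $t_j$-admissible pair $(\al_j,\la_j)$ and let $\kappa_j:=D^2-1+(t_j-1)\al_j$. Then, with empty products equal to $1$,
\begin{equation}\label{main}
\begin{aligned}
 \E N(S_n)^t\le{}&\sum_{j=0}^{m-1}\binom{t/2}j\Big(\prod_{k<j}\kappa_k\Big)\la_j\,A^{(t_j)}B^{2j}\\
 &+\Big(\prod_{k<m-1}\kappa_k\Big)\Big[\mu_s(D^2)+(\al_{m-1}-1)(s-1)D^{s-2}\Big]B^t .
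\end{aligned}
\end{equation}
\end{theorem}

All the proofs are given in Section~\ref{proofs}.

\begin{corollary}\label{cor:two}
For every $(2,D)$-smooth $N$,
\begin{align}
 \E N(S_n)^t&\le A^{(t)}+\mu_t(D^2)B^t\qquad\text{if }2<t\le3,\label{small}\\
 \E N(S_n)^4&\le A^{(4)}+D^2(D^2+2)B^4+2\sqrt2\,DB^2\sqrt{A^{(4)}}.\label{four}
\end{align}
For all $t>2$ and $\vp>0$ there is a finite $C=C(t,D,\vp)$ such that
\begin{equation}\label{two}
 \E N(S_n)^t\le C_AA^{(t)}+C_BB^t
\end{equation}
holds with $(C_A,C_B)=(1+\vp,C)$, and also with $(C_A,C_B)=(C,\mu_t(D^2)+\vp)$.
\end{corollary}

The coefficient $C_B$ governs the bound when the differences are individually small, as in the central limit theorem. The next result shows how far it can be lowered.

\begin{theorem}\label{th:opt}
Let $t>2$ and $D\ge1$.

\emph{(i)} For $A,B>0$, the supremum of $\E N(S_n)^t$ over all spaces, all $(2,D)$-smooth seminorms, and all finite martingales with \eqref{cond} and $A^{(t)}\le A$ is at least $A+\mu_t(D^2)B^t$. In particular, \eqref{small} is exact in this class.

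\emph{(ii)} Let $C_{t,D}$ be the infimum of those $C_B$ for which, with some finite $C_A$, inequality \eqref{two} holds for $N=\|\cdot\|$ in all $(2,D)$-smooth spaces. Then
\[
 \max\big\{\mu_t(1),\,(1-2/D)_+^t\,\mu_t(D^2)\big\}\le C_{t,D}\le\mu_t(D^2).
\]
Hence $\big(C_{t,D}/\mu_t(D^2)\big)^{1/t}\to1$ as $t+D\to\infty$.
\end{theorem}

In $L^p$ the optimal coefficient can be identified. For $2<t\le p$ let
\[
 K_{t,p}:=(p-1)^{t/2}.
\]
For $2<p<t$ let $z:=\sqrt{(p-1)(p-2)/(t-p)}$ and
\begin{equation}\label{K}
 K_{t,p}:=\frac{(p-1)^{t/2}\,\Gamma(t)\,(z^2+p-1)^{1-t/2}}
 {\int_0^\infty(z^2+p-1+zu)\,u^{t-1}e^{-zu-u^2/2}\dd u}.
\end{equation}

\begin{theorem}\label{th:Lp}
Let $\X$ be an infinite-dimensional $L^p$ space, $2<p<\infty$. For $t>2$ and $A,B>0$, let $\mathcal E_t(A,B)$ be the supremum of $\E\|S_n\|^t$ over all finite martingales in $\X$ with \eqref{cond} and $A^{(t)}\le A$. Then
\begin{equation}\label{exact}
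 \mathcal E_t(A,B)=A+K_{t,p}B^t\qquad\text{if }2<t\le3 .
\end{equation}
For all $t>2$ and $\vp>0$ there is a finite $C=C(t,p,\vp)$ such that
\begin{equation}\label{allt}
 A+K_{t,p}B^t\le\mathcal E_t(A,B)\le CA+(K_{t,p}+\vp)B^t .
\end{equation}
\end{theorem}

Thus, for $p\ge3$, the exact bound on the third moment is $A+(p-1)^{3/2}B^3$. We do not determine $\mathcal E_t(A,B)$ for $t>3$, nor the value of $C_{t,D}$ for a fixed $D>1$.

The closest earlier result is Theorem~1 of Pinelis \cite{pin12}, which assumes $v_i\le b_i^2$ for nonrandom $b_i$. Condition \eqref{cond} with $B^2=\sum b_i^2$ is weaker. Suppose that $t$ is not an even integer, and estimate the nested sums in that theorem as in the proof of \cite[Corollary~2]{pin12}. The outcome has the form \eqref{main}, with certain admissible pairs, but with $\kappa_j$, $\la_j$, and the square bracket replaced, respectively, by
\begin{equation}\label{old}
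 (t_j-2+D^2)\al_j,\qquad\frac{t_j-2+D^2}{t_j-1}\,\la_j,\qquad(s-2+D^2)\al_{m-1}.
\end{equation}
The last expression needs a correction. For $t=3$ and $\X=L^4$ it gives the bound $2A^{(3)}+4B^3$, which contradicts \eqref{exact} for small $A^{(3)}$, because $3\sqrt3>4$. The missing factor is $D^{s-2}$, which comes from the estimate $\E\|S_i\|^{s-2}\le(D^2A^{(2)})^{(s-2)/2}$. (This remark concerns the December 2012 version of \cite{pin12}.)

With that factor restored, each expression in \eqref{old} is at least its counterpart in \eqref{main}. In particular, the coefficient of $A^{(t)}$ in \eqref{main} no longer depends on $D$. If nested sums are wanted, iterating \eqref{rec} below produces them with our $\kappa_j$ and $\la_j$.

Rosenthal's inequality \cite{ros} was extended to martingales by Burkholder \cite{burk}. Constants of the best order in $t$ were found by Hitczenko \cite{hit} and, for 2-smooth spaces, by Pinelis \cite{pin94}. Two-sided estimates in $L^p$ are due to Dirksen and Yaroslavtsev \cite{dy}. These martingale results do not need \eqref{cond}, but they do not identify the constants. The variance term of \cite{pin94} contributes at least a multiple of $D\sqrt t\,B$ to the bound on $(\E\|S_n\|^t)^{1/t}$, whereas $\mu_t(D^2)^{1/t}\le\sqrt{D^2+t-2}$. Related inequalities of Marcinkiewicz--Zygmund type, with explicit constants in $L^p$, are given in \cite{dm}.

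For independent real summands, \eqref{small} with $D=1$ and its exactness are contained in \cite[Theorem~1.5]{pin15}, which rests on work of Tyurin \cite{tyu}. The exact bound for such summands is now known for all $t>2$; see \cite{chen}.

Our proofs use Burkholder's method of special functions \cite{ose}, together with the descent from $t$ to $t-2$ used in \cite{pin12}. For Theorem~\ref{th:main}, $N(S_i)$ is compared with a Bessel process of dimension $D^2$. This is akin to the dimension reductions of \cite{ks,dlp}. For Theorem~\ref{th:Lp}, a martingale can either diffuse along its own direction or increase its norm deterministically, and the best choice changes across a parabola. Smooth fitting of solutions of the heat equation along a parabola is familiar from \cite{davis,wang}.

\section{Application to vector-valued separately Lipschitz functions}

Real-valued separately Lipschitz functions were treated in \cite[Section~2]{pin12}. Here is a version for vector values. Let $\xi_1,\dots,\xi_n$ be independent random elements, and let $(\xi_i')$ be an independent copy of this sequence. Let $g$ be a measurable $\X$-valued function. Suppose that replacing its $i$th argument $x_i$ by $x_i'$ changes its value by at most $\rho_i(x_i',x_i)$ in norm, where $\rho_i$ is measurable. Assume that $Y:=g(\xi_1,\dots,\xi_n)$ is integrable, and put $r_i:=\E(\rho_i(\xi_i',\xi_i)\mid\xi_i)$.

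\begin{corollary}
If $\X$ is $(2,D)$-smooth and $2<t\le3$, then
\[
 \E\|Y-\E Y\|^t\le\sum_i\E r_i^t+\mu_t(D^2)\Big(\sum_i\E r_i^2\Big)^{t/2}.
\]
If $\X=L^p$ with $2<p<\infty$, then $\mu_t(D^2)$ can be replaced by $K_{t,p}$.
\end{corollary}

Indeed, the martingale $\E(Y\mid\xi_1,\dots,\xi_i)-\E Y$ satisfies $\|X_i\|\le r_i$, and so $v_i\le\E r_i^2$. It remains to use \eqref{small} or \eqref{exact}. In the same way, \eqref{main} gives a bound for every $t>2$.

\section{Proofs}\label{proofs}

Write $d:=D^2$ and $\ga:=t-2$, and assume that $A^{(t)}<\infty$. The variable $Z$ is standard normal, and auxiliary random variables occurring in one formula are independent. In one-step estimates, $x\in\X$ is fixed, $r:=N(x)$, $X$ is a zero-mean random vector with $\E\|X\|^t<\infty$, and $v:=\E\|X\|^2$. Such estimates are applied to martingales through regular conditional distributions. From now on $s$ is a free variable, and
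\[
 T_F(r,s):=F(r+s)-F(r)-F'(r)s .
\]

\begin{lemma}\label{lem:step}
Let $F(\rho)=G(\rho^2)$, where $G\in C^1[0,\infty)$ is nondecreasing and convex, and $F'$ is convex on $[0,\infty)$. Then
\[
 \E F(N(x+X))\le F(r)+(d-1)G'(r^2)v+\E T_F(r,\|X\|).
\]
\end{lemma}

\begin{proof}
Let $\ell$ be a continuous subgradient of $N^2$ at $x$. The convex function $\theta\mapsto N(x+\theta y)^2$ becomes concave after subtracting $d\theta^2\|y\|^2$, by \eqref{smooth}. So it is differentiable, with derivative $\ell(y)$ at $0$, and $N(x+y)^2\le r^2+\ell(y)+d\|y\|^2$. Therefore
\begin{equation}\label{second}
 \E N(x+X)^2\le r^2+dv .
\end{equation}
For $u\ge-r$ let
\[
 b(u):=G((r+u)^2)-G(r^2)-G'(r^2)(2ru+u^2)=T_F(r,u)-G'(r^2)u^2 .
\]
Convexity of $G$ makes $b$ nondecreasing on $[0,\infty)$, and convexity of $F'$ gives $b(-u)\le b(u)$ for $0\le u\le r$. Since $|N(x+X)-r|\le\|X\|$, we get
\[
 F(N(x+X))\le F(r)+G'(r^2)\big(N(x+X)^2-r^2\big)+b(\|X\|).
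\]
Take expectations and use \eqref{second}.
\end{proof}

The next lemma is a pointwise counterpart of the scalar inequality in \cite[Theorem~1.5]{pin15}. It is needed because our special functions need not be convex in the time variable when $t<3$.

\begin{lemma}\label{lem:scalar}
Let $2<t\le3$, and let $F(\rho)$ be the sum of $\E|\rho+\eta|^t$ and a polynomial of degree at most $2$, where $\E|\eta|^t<\infty$. Then, for $\rho\in\R$ and $s\ge0$,
\[
 T_F(\rho,s)\le s^t+\frac12\int_0^{s^2}\min_{0\le u\le w}\E F''(\rho+\sqrt u\,Z)\dd w .
\]
\end{lemma}

\begin{proof}
The polynomial contributes equally to both sides, and a mean of minima is at most the minimum of the means. So it suffices to treat $F=|\cdot|^t$. The case $\rho=0$ is trivial, and $T_F(\rho,s)\le T_F(|\rho|,s)$. By scaling, we may thus take $\rho=1$. Now
\[
 T_F(1,s)-s^t=\tbinom t2\int_0^{s^2}L(\sqrt w)\dd w,\qquad
 L(\sigma):=\int_0^1\big[(1+\sigma u)^\ga-(\sigma u)^\ga\big]\dd u .
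\]
As $L$ is nonincreasing, it is enough to show that $L(\sigma)\le\E Y^\ga$ for $Y:=|1+\sigma Z|$. For $\sigma\le1$ we have $L(\sigma)\le1+\ga\sigma/2-\sigma/(1+\ga)$. Hence, for all $\sigma\ge0$,
\[
 L(\sigma)\le1-\tfrac34(1-\ga)\min(\sigma,1).
\]
Put $q:=\E Y^2/(\E Y)^2$. Since $\E Y\ge1$, H\"older's inequality gives
\[
 \E Y^\ga\ge(\E Y)^\ga q^{\ga-1}\ge1-(1-\ga)\ln q .
\]
If $\sigma\le1$, then $\ln q\le\ln(1+\sigma^2)\le\sigma\ln2\le\frac34\sigma$. For any $\sigma>0$, the function $a\mapsto\E|\sqrt a+\sigma Z|$ is concave, because its derivative $\mathsf P(\sigma|Z|\le\sqrt a)/(2\sqrt a)$ decreases. Averaging over $a=\chi_1^2$ gives $\E Y\ge\sqrt{2(1+\sigma^2)/\pi}$, so that $\ln q\le\ln\frac\pi2<\frac34$.
\end{proof}

Let $U(\rho,\tau):=\E\big[(\rho+\sqrt\tau Z)^2+\tau\chi_{d-1}^2\big]^{t/2}$. This is the $t$th moment, at time $\tau$, of the Bessel process of dimension $d$ started at $|\rho|$.

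\begin{lemma}\label{lem:bessel}
If $2<t\le4$, the pair $(\al,\la)$ is $t$-admissible, and $\tau>0$, then
\[
 \E U(N(x+X),\tau)\le U(r,\tau+v)+(\al-1)\tbinom t2r^\ga v+\la\E\|X\|^t .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the structure of $U$.} Write $F(\rho)=G(\rho^2)=U(\rho,\tau)$. The random variable in the square brackets above has Laplace transform $(1+2u\tau)^{-d/2}e^{-u\rho^2/(1+2u\tau)}$. For $t<4$, use the formula
\[
 q^{t/2}=c_t\int_0^\infty(e^{-uq}-1+uq)u^{-t/2-1}\dd u,\qquad c_t>0 .
\]
Differentiation gives $G'>0$ and, after the substitution $y=u/(1+2u\tau)$,
\begin{equation}\label{G2}
 G''(q)=c_t\int_0^\infty y^{1-t/2}(1-2\tau y)_+^{(t+d)/2-1}e^{-qy}\dd y .
\end{equation}
So $G'$ is increasing and concave. Replacing $y$ by $y/q$ shows that $qG''(q)$ is increasing.

Let $\zeta$ have the beta law with parameters $\frac{t+1}2$ and $\frac{d-1}2$, with $\zeta=1$ if $d=1$. Then $\E\zeta^{-t/2}<\infty$, and
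\[
 \E(1-a/\zeta)_+^{(t-1)/2}=(1-a)_+^{(t+d)/2-1}\quad\text{for }a\ge0 .
\]
Thus \eqref{G2} is the mean of the same expression with $(d,\tau)$ replaced by $(1,\tau/\zeta)$. Consequently, for some constants $a_0$ and $a_1$,
\begin{equation}\label{mix}
 F(\rho)=\E|\rho+\eta|^t+a_0+a_1\rho^2,\qquad\eta:=\sqrt{\tau/\zeta}\,Z .
\end{equation}
For $t=4$ we have $G(q)=q^2+2(d+2)\tau q+d(d+2)\tau^2$. So the stated properties of $G$ persist, and \eqref{mix} holds with $\eta=0$. By \eqref{mix}, $F''$ is nondecreasing on $[0,\infty)$, and so Lemma~\ref{lem:step} applies.

\emph{Step 2: the radial part.} We claim that
\begin{equation}\label{radial}
 F(r)+\E T_F(r,\|X\|)\le\E F(r+\sqrt vZ)+(\al-1)\tbinom t2r^\ga v+\la\E\|X\|^t .
\end{equation}
Note that $\E F(r+\sqrt vZ)-F(r)=\frac12\int_0^v\E F''(r+\sqrt wZ)\dd w$. For $t\le3$, the integral in Lemma~\ref{lem:scalar} is concave in $s^2$, and \eqref{radial} follows by Jensen's inequality.

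Let $t>3$. The function $k(y):=|y|^{t-3}\operatorname{sign}y$ satisfies $k(\rho+y)+k(\rho-y)\le2k(\rho)$ for $\rho\ge0$. This follows from concavity if $|y|\le\rho$, and from subadditivity otherwise. Since $\eta$ is symmetric, $F'''(\rho)\le t(t-1)(t-2)\rho^{t-3}$ for $\rho\ge0$. By Taylor's formula and admissibility,
\[
 T_F(r,s)\le\tfrac12F''(r)s^2+(\al-1)\tbinom t2r^\ga s^2+\la s^t .
\]
Also $F''(r)\le\E F''(r+\sqrt wZ)$, since $F''$ is convex on $\R$. This proves \eqref{radial}.

\emph{Step 3: the drift.} Let $\xi:=(r+\sqrt vZ)^2$, and let $\Theta$ be uniform on $[0,1]$. The Markov property of the Bessel process gives $U(r,\tau+v)=\E G(\xi+v\chi^2_{d-1})$. Since $\E\chi_{d-1}^2f(\chi_{d-1}^2)=(d-1)\E f(\chi_{d+1}^2)$ for $f\ge0$,
\[
 U(r,\tau+v)-\E F(r+\sqrt vZ)=(d-1)v\,\E G'(\xi+v\Theta\chi_{d+1}^2).
\]
Moreover,
\[
 \E G'(\xi+v\Theta\chi_{d+1}^2)\ge\E G'(\xi+v\Theta\chi_2^2)\ge\E G'(\xi+v\chi_1^2)\ge G'(r^2).
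\]
The first inequality holds because $G'$ increases. For the second, $\chi_1^2$ is distributed as $\chi_2^2$ times an independent arcsine variable on $[0,1]$. That variable dominates $\Theta$ in the convex order, and $G'$ is concave. The third holds because $y\mapsto G'(|y|^2)$ is subharmonic on $\R^2$: its Laplacian is $4(qG''(q))'$ at $q=|y|^2$. Combining this with Lemma~\ref{lem:step} and \eqref{radial} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $u\ge0$ let $\sigma(u):=\max\{k\le n\colon v_1+\dots+v_k\le u\}$. The $v_i$ are predictable, so $\sigma(u)$ is a stopping time. The stopped martingale satisfies \eqref{cond} with $u$ in place of $B^2$, and
\begin{equation}\label{time}
 I:=\E\sum_iv_iN(S_{i-1})^\ga\le\int_0^{B^2}\E N(S_{\sigma(u)})^\ga\dd u .
\end{equation}

Let first $t\le4$. By \eqref{second} and Jensen's inequality, the integrand is at most $(D^2u)^{\ga/2}$. Hence
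\begin{equation}\label{I}
 I\le\tfrac2tD^\ga B^t .
\end{equation}
Increasing $B$ by an arbitrarily small amount, we may assume that the predictable variables $\tau_i:=B^2-v_1-\dots-v_i$ are positive. Apply Lemma~\ref{lem:bessel} conditionally, with $x=S_{i-1}$, $X=X_i$, and $\tau=\tau_i$, and sum over $i$. Since $U(\rho,\tau)\ge|\rho|^t$,
\[
 \E N(S_n)^t\le U(0,B^2)+(\al_0-1)\tbinom t2I+\la_0A^{(t)} .
\]
As $U(0,B^2)=\mu_t(d)B^t$, this and \eqref{I} give \eqref{main} for $m=1$.

For every $t>2$, Lemma~\ref{lem:step} with $F(\rho)=\rho^t$ yields
\begin{equation}\label{rec}
 \E N(S_n)^t\le\la_0A^{(t)}+\tfrac t2\,\kappa_0\,\E\sum_iv_iN(S_{i-1})^{t-2}.
\end{equation}
For $m>1$, bound the integrand in \eqref{time} by the induction hypothesis. The identity $\frac{t/2}{j+1}\binom{t/2-1}j=\binom{t/2}{j+1}$ then turns \eqref{rec} into \eqref{main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
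For \eqref{small} take $\al_0=\la_0=1$. For \eqref{four}, note that $\big(1+\frac2{3(\la-1)},\la\big)$ is $4$-admissible, and minimize over $\la>1$.

For $2<s<t$, H\"older's inequality and $A^{(2)}\le B^2$ give
\[
 A^{(s)}B^{t-s}\le\big(A^{(t)}\big)^{\frac{s-2}{t-2}}\big(B^t\big)^{\frac{t-s}{t-2}} .
\]
By Young's inequality, each term of the sum in \eqref{main} with $j\ge1$ is at most a linear combination of $A^{(t)}$ and $B^t$, in which either coefficient can be made arbitrarily small. Now take $\la_0$ close to $1$ for the first pair of constants, and all $\al_j$ close to $1$ for the second. In the latter case use $\mu_t(d)=(d+t-2)\mu_{t-2}(d)$.
\end{proof}

Both lower bounds use a rare large jump, as in \cite{pin15}. Suppose that $N(x_0)=\|x_0\|=1$. Append to a bounded martingale an independent symmetric step which equals $\pm Mx_0$ with total probability $aM^{-t}$, and $0$ otherwise. As $M\to\infty$, this adds $a$ to $A^{(t)}$, $o(1)$ to $\sum v_i$, and $a+o(1)$ to $\E N(S_n)^t$. So, by scaling, a lower bound $A+KB^t$ follows once we have a sequence of bounded martingales, in spaces containing such an $x_0$, with
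\begin{equation}\label{goal}
 \sum v_i\le1+o(1)\ \text{ uniformly},\qquad A^{(t)}\to0,\qquad\liminf\E N(S_n)^t\ge K .
\end{equation}
In the constructions, $h:=n^{-1/2}$ and the $\vp_k$ are independent random signs.

\begin{proof}[Proof of Theorem~\ref{th:opt}]
(i) For $D=1$, take $X_k=h\vp_k$ in $\R$. Let $D>1$. Work in $\R^n$, with the standard basis $(e_k)$ and the Euclidean norm $|\cdot|$. Put $R_k:=D|S_k|$ and
\[
 X_k:=\begin{cases}h\vp_ke_k&\text{if }R_{k-1}<\sqrt h,\\
 h\vp_k\big(S_{k-1}/R_{k-1}+\sqrt{1-1/d}\;e_k\big)&\text{otherwise.}\end{cases}
\]
Then $|X_k|=h$ and
\[
 R_k^2=R_{k-1}^2+2h\vp_kR_{k-1}\mathbf 1\{R_{k-1}\ge\sqrt h\}+dh^2 .
\]
For each integer $j\ge1$, it follows that
\[
 \E R_k^{2j}-\E R_{k-1}^{2j}=j(d+2j-2)h^2\,\E R_{k-1}^{2j-2}+O\big(h^3(1+\E R_{k-1}^{2j-2})\big).
\]
By induction on $j$, $\E R_k^{2j}=\mu_{2j}(d)(k/n)^j+O(h)$ uniformly in $k\le n$. The method of moments gives $\E R_n^t\to\mu_t(d)$.

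Let $n$ be large. Then $R_k$ reaches $\sqrt h$ before time $n$, and at that moment all nonzero coordinates of $S_k$ equal $\pm h$. Afterwards $R_k\ge\sqrt h-h\ge\sqrt h/2$. Each step multiplies the old coordinates by a common factor and creates one new coordinate, of size at most $h$. Therefore $|S_n|_\infty\le2D\sqrt h\,|S_n|$.

Define a norm $N$, of $K$-functional type, by
\[
 N(x)^2:=\min_{u\in\R^n}\big(d|x-u|^2+\sqrt h\,|u|_1^2\big).
\]
The square of its dual norm is $|y|^2/d+|y|_\infty^2/\sqrt h$. Testing $S_n$ against itself, and taking for $u$ the $e_k$-component of $X_k$, we get
\begin{equation}\label{Nbounds}
 N(S_n)\ge R_n\big(1+4d^2\sqrt h\big)^{-1/2},\qquad N(X_k)^2\le h^2(1+\sqrt h).
\end{equation}
Using the same $u$ at $x$ and at $x\pm y$ gives
\begin{equation}\label{Nsmooth}
 N(x+y)^2+N(x-y)^2\le2N(x)^2+2d|y|^2 .
\end{equation}
So $N$ is $(2,D)$-smooth for $\|\cdot\|:=\max(|\cdot|,N)$, and \eqref{goal} holds with $K=\mu_t(d)$. Since $D>1$, any value of $S_n$, normalized, can serve as $x_0$ when $n$ is large.

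(ii) The upper bound is in Corollary~\ref{cor:two}, and the real line gives $C_{t,D}\ge\mu_t(1)$. Let $D>2$. Carry out the construction above with $d_0:=D^2-D$ in place of $d$. This time put $q:=D+1$ and $\|\cdot\|:=(|\cdot|^q+N^q)^{1/q}$.

Let $f_1,f_2,f$ be the restrictions of $|\cdot|,N,\|\cdot\|$ to a line $x+\theta y$ that misses the origin. By convexity and \eqref{Nsmooth}, their derivatives are locally Lipschitz. Differentiating $f^q=f_1^q+f_2^q$ twice and using H\"older's inequality, we obtain almost everywhere
\begin{align*}
 \tfrac12(f^2)''+(q-2)f'^2&=\sum_{i=1}^2(f_i/f)^{q-2}\big[\tfrac12(f_i^2)''+(q-2)f_i'^2\big]\\
 &\le(1+d_0+q-2)\|y\|^2=D^2\|y\|^2 .
\end{align*}
Lines through the origin are covered by continuity, so the space is $(2,D)$-smooth. By \eqref{Nbounds}, $\|X_k\|\le2^{1/q}h(1+o(1))$, and hence $C_{t,D}\ge2^{-t/q}\mu_t(d_0)$.

The variable $\chi^2_{d_0}$ is distributed as $\chi_d^2$ times an independent beta variable with mean $d_0/d$. By Jensen's inequality, $\mu_t(d_0)\ge(1-1/D)^{t/2}\mu_t(d)$. The lower bound follows, since $2^{-1/q}(1-1/D)^{1/2}\ge(1-1/D)^2\ge1-2/D$. For the limit relation, it remains to note that $(\mu_t(1)/\mu_t(D^2))^{1/t}\to1$ as $t\to\infty$, uniformly for bounded $D$.
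\end{proof}

For the rest of the paper, $\X=L^p$, $N=\|\cdot\|$, and $d=p-1>1$. For a unit vector $e$ let $\rho=\rho(\theta):=\|x+\theta e\|$. In proving pointwise inequalities we may assume, by approximation, that $\rho$ does not vanish. Then $\rho$ is convex and $C^2$, with $|\rho'|\le1$. H\"older's inequality gives $(\rho^p)''\le p(p-1)\rho^{p-2}$, that is,
\begin{equation}\label{curv}
 \rho\rho''\le d\,(1-\rho'^2).
\end{equation}
Note also that $s\rho'(0)$ is a bounded linear functional of $y=se$.

\begin{lemma}\label{lem:power}
If $2<t\le\min(3,p)$, then $f:=\rho^t$ satisfies $T_f(0,s)\le\frac t2d\,r^\ga s^2+s^t$ for all $s\ge0$.
\end{lemma}

\begin{proof}
Here $d\ge1+\ga$.

\emph{Case 1: $d\le\frac32(1+\ga)$.} It suffices to show that $f''(\theta)/t\le d\,r^\ga+(1+\ga)\theta^\ga$ for $\theta>0$. By \eqref{curv},
\[
 f''/t\le\rho^\ga\big[d-(d-1-\ga)\rho'^2\big],
\]
which is enough if $\rho\le r$. Otherwise let $a:=(\rho-r)/\theta\in(0,1]$, so that $\rho'\ge a$. The function $y\mapsto(\frac{1+y}2)^\ga-(\frac{1-y}2)^\ga$ is convex on $[0,1]$, and hence is at most $y$ there. As $\rho+r\ge\theta$, this gives
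\[
 \rho^\ga-r^\ga\le(\rho-r)(\rho+r)^{\ga-1}\le a\theta^\ga .
\]
Thus $f''/t\le d\,r^\ga+\theta^\ga a[d-(d-1-\ga)a^2]$. In the present case the coefficient of $\theta^\ga$ increases in $a\in[0,1]$, and it equals $1+\ga$ at $a=1$.

\emph{Case 2: $d>\frac32(1+\ga)$.} Then $d-1\ge2\ga$. Put
\[
 u:=\rho(s)-r,\qquad\nu:=d(1-\rho'^2)-\rho\rho''\ge0,\qquad
 \delta:=d-\tfrac12(\rho^2)''=(d-1)\rho'^2+\nu .
\]
Since $(r+u)^t\le r^t+tr^{t-1}u+\binom t2r^\ga u^2+|u|^t$ and $|u|\le s$, we have
\[
 T_f(0,s)\le s^t+\tfrac t2r^\ga\Big[\ga u^2+d\,s^2-2\int_0^s(s-\theta)\delta(\theta)\dd\theta\Big].
\]
So it is enough to prove, for each $s$, the following inequality, and then to integrate it in $s$:
\begin{equation}\label{first}
 \ga u\rho'(s)\le\int_0^s\delta\dd\theta .
\end{equation}
If $\rho'(s)\le0$, convexity gives $u\rho'(s)\le\int_0^s\rho'^2\dd\theta$, and \eqref{first} follows. If $\rho'(s)>0\ge u$, there is nothing to prove.

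Let $u>0$. On the final part of $[0,s]$, where $\rho>r$, take $\rho$ as the variable. Then $w:=\rho'^2$ is a nondecreasing function of $\rho\in[r,r+u]$, with final value $w_1\le1$ and derivative $\dot w=2[d(1-w)-\nu]/\rho$. All the integrals below are in $\rho$ over $[r,r+u]$. Since $\int_0^s\delta\dd\theta\ge\int\delta\,/\rho'(s)$, it suffices to show that $\int\delta\ge\ga uw_1$.

If $r\le2\ga u$, integrate $\delta=d-w-\rho\dot w/2$ by parts:
\[
 \int\delta\ge d\,u-\tfrac12uw_1-\tfrac12(r+u)w_1\ge\big[(d-1)u-r/2\big]w_1\ge\ga uw_1 .
\]
If $r>2\ga u$, use that $(1-w)/\rho$ is nonincreasing, so that its integral against $\rho-r-u/2$ is nonpositive. This gives
\[
 uw_1-2\int w\le2\int(\rho-r-u/2)\dot w\le\frac{2u}r\int\nu .
\]
Hence $\ga uw_1\le2\ga\int w+\int\nu\le\int\delta$.
\end{proof}

We now build the special function for $L^p$. Let $\mathcal Lf:=f''+\xi f'-tf$ and $g(\xi):=(\xi^2+d)^{t/2}$. Then
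\begin{equation}\label{Lg}
 tg-\xi g'=d\,g'/\xi,\qquad
 \mathcal Lg=t(\xi^2+d)^{t/2-2}\big[(t-p)\xi^2-d(d-1)\big].
\end{equation}
If $t\le p$, put $\psi:=g$ and $z:=\infty$.

Let $t>p$, so that $\mathcal Lg$ changes sign at $z$. Write $y_\pm:=\max(\pm y,0)$, and let $\varphi$ be the density of $Z$. The functions $h_\pm(\xi):=\E(\xi+Z)_\pm^t$ satisfy $\mathcal Lh_\pm=0$. By Abel's identity and evaluation at $0$, their Wronskian is $h_+'h_--h_+h_-'=\Gamma(t+1)\varphi$. Choose $c$ and $\beta$ so that $cg$ and $\tilde\psi:=h_++\beta h_-$ have the same value and derivative at $z$. This is possible, because $g'h_--gh_-'>0$ at $z$, and
\[
 c=\frac{\Gamma(t+1)\varphi(z)}{(g'h_--gh_-')(z)} .
\]
Here $h_-(z)=\int_0^\infty u^t\varphi(z+u)\dd u$ and $-h_-'(z)=t\int_0^\infty u^{t-1}\varphi(z+u)\dd u$. So $c\,d^{t/2}$ equals the constant \eqref{K}. Put $\psi:=cg$ on $[0,z]$ and $\psi:=\tilde\psi$ on $[z,\infty)$. Since $\mathcal Lg(z)=0$, the function $\psi$ is $C^2$.

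In both cases let $\omega:=t\psi-\xi\psi'\in C^1$, and
\[
 V(\rho,\tau):=\tau^{t/2}\psi(\rho/\sqrt\tau),\qquad
 W:=2V_\tau=\tau^{\ga/2}\omega(\rho/\sqrt\tau).
\]
Both functions extend continuously to $\rho,\tau\ge0$. We have $V(\rho,0)=\rho^t$, $V(0,\tau)=K_{t,p}\tau^{t/2}$, and $W(\rho,0)=t\max(t-1,d)\rho^\ga$.

\begin{lemma}\label{lem:V}
\emph{(i)} For $\rho,\tau>0$ one has $V_\rho>0$ and $W=\max(d\,V_\rho/\rho,\,V_{\rho\rho})$. The maximum equals the first entry if $\rho\le z\sqrt\tau$, and the second if $\rho\ge z\sqrt\tau$.

\emph{(ii)} If $p<t<3$, then $\beta\ge1$ and
\[
 0\le\omega(b)-\omega(a)\le t(t-1)(b-a)^\ga\quad\text{for }0\le a<b .
\]
\end{lemma}

\begin{proof}
(i) For $\xi\le z$ this follows from \eqref{Lg}. For $\xi\ge z$ we have $\omega=\psi''$, and $k:=\xi\psi''-d\psi'$ satisfies
\[
 k(z)=0,\qquad k'+\Big(\xi+\frac{d-1}\xi\Big)k=\frac{(t-p)(\xi^2-z^2)}\xi\,\psi' .
\]
So $k\ge0$, and hence $\psi''>0$, as long as $\psi'>0$. Since $\psi'(z)>0$, these inequalities hold on all of $[z,\infty)$.

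(ii) On $[0,z]$, the difference $\Delta:=cg-\tilde\psi$ satisfies $\Delta(z)=\Delta'(z)=0$ and
\[
 \big(e^{\xi^2/2}\Delta'\big)'=e^{\xi^2/2}(c\mathcal Lg+t\Delta),\qquad\mathcal Lg\le0 .
\]
Integrating twice from $z$ gives a Volterra equation with a nonnegative kernel. Successive approximation shows that $\Delta\le0$, and then $\Delta'\ge0$. As $\Delta'(0)=(\beta-1)h_+'(0)$, we get $\beta\ge1$.

Put $\Lambda:=t(t-1)$. On $[0,z]$ we have $\omega=ctd(\xi^2+d)^{\ga/2}$, while on $[z,\infty)$
\[
 \omega'(\xi)=\Lambda\ga\,\varphi(\xi)\int_0^\infty u^{\ga-1}\big(e^{\xi u}-\beta e^{-\xi u}\big)e^{-u^2/2}\dd u .
\]
The integral is positive at $z$ and increases in $\xi$. So $\omega'\ge0$. Also, $\omega'$ is bounded, and $\omega(\xi)-\Lambda\xi^\ga\to0$ as $\xi\to\infty$.

Suppose that $M:=\sup_{0\le a<b}(\omega(b)-\omega(a))/(b-a)^\ga>\Lambda$. By the facts just noted, the ratio tends to $0$ as $b-a\to0$, and its upper limit as $b\to\infty$ is at most $\Lambda$. So $M$ is attained at some $a<b$, and $a>0$ because $\omega'(0)=0$. At this pair, $\omega'(a)=\omega'(b)=\ga M(b-a)^{\ga-1}$. Therefore the function $P:=\ga\omega-\xi\omega'$ satisfies $P(a)=P(b)$.

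On $[0,z]$, $P=ct\ga d^2(\xi^2+d)^{\ga/2-1}$ is positive and strictly decreasing. Thus $b>z$. On $(z,\infty)$ we have $P=\omega''$, and the second-order condition in $b$ gives
\[
 P(b)\le\ga(\ga-1)M(b-a)^{\ga-2}<0 .
\]
But $P(a)>0$: this was just noted if $a\le z$, and it follows from the second-order condition in $a$ if $a>z$. This contradiction proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:Lp}]
\emph{The upper bound for $t\le\min(3,p)$.} By Lemma~\ref{lem:power} and \eqref{I},
\[
 \E\|S_n\|^t\le A^{(t)}+\tfrac t2d\,I\le A^{(t)}+d^{t/2}B^t .
\]

For the other cases, observe that \eqref{curv} and Lemma~\ref{lem:V}(i) give
\[
 \partial_\theta^2V(\rho(\theta),\tau)\le V_{\rho\rho}\,\rho'^2+\frac{d\,V_\rho}\rho(1-\rho'^2)\le W(\rho(\theta),\tau).
\]
So, for $\tau>0$ and a bounded linear functional $\ell$ depending only on $x$ and $\tau$,
\begin{equation}\label{taylor}
 V(\|x+se\|,\tau)\le V(r,\tau)+\ell(se)+\int_0^s(s-\theta)W(\rho(\theta),\tau)\dd\theta .
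\end{equation}
Let $\tau_i>0$ be as in the proof of Theorem~\ref{th:main}.

\emph{The upper bound for $p<t\le3$.} By continuity in $t$, we may assume that $t<3$. By Lemma~\ref{lem:V}(ii), the integral in \eqref{taylor} is at most $J(s):=\int_0^s(s-\theta)W(r+\theta,\tau)\dd\theta$. We claim that there is a nonincreasing function $k$ such that, for all $s,w\ge0$,
\begin{equation}\label{claim}
 J(s)\le s^t+\int_0^{s^2}k(u)\dd u,\qquad k(w)\le V_\tau(r,\tau+w).
\end{equation}
Note that $V_\tau(r,\cdot)$ increases on $[r^2/z^2,\infty)$. If $r\le z\sqrt\tau$, then \eqref{claim} holds with $k\equiv V_\tau(r,\tau)$, again by Lemma~\ref{lem:V}(ii).

If $r>z\sqrt\tau$, then $J(s)=T_{\tilde V(\cdot,\tau)}(r,s)$, where
\[
 \tilde V(\rho,\tau):=\E|\rho+\sqrt\tau Z|^t+(\beta-1)\E(\rho+\sqrt\tau Z)_-^t .
\]
Both summands solve the equation $2f_\tau=f_{\rho\rho}$. Lemma~\ref{lem:scalar} applies to the first. Since $\beta\ge1$, the second derivative in $\rho$ of the second summand is nonincreasing in $\rho$ and nondecreasing in $\tau$. Hence the first inequality in \eqref{claim} holds with
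\[
 k(w):=\min_{0\le u\le w}\tilde V_\tau(r,\tau+u).
\]
The second inequality holds while $\tau+w\le r^2/z^2$, since $\tilde V_\tau=V_\tau$ there. It persists afterwards, because $k$ does not increase and $V_\tau(r,\cdot)$ increases.

By \eqref{taylor}, \eqref{claim}, and Jensen's inequality,
\[
 \E V(\|x+X\|,\tau)\le V(r,\tau+v)+\E\|X\|^t .
\]
Apply this with $\tau=\tau_i$ and sum. As $V(\rho,\tau)\ge\rho^t$, we obtain $\E\|S_n\|^t\le V(0,B^2)+A^{(t)}=K_{t,p}B^t+A^{(t)}$.

\emph{The upper bound in \eqref{allt}.} As a function of $(\rho,\sqrt\tau)$ in the closed quadrant, $W$ is continuous, homogeneous of degree $\ga$, and positive off the origin. So for each $\delta>0$ there is a $C$ such that
\[
 W(\rho,\tau)\le(1+\delta)W(r,\tau')+C\big(|\rho-r|^\ga+|\tau-\tau'|^{\ga/2}\big)
\]
throughout the quadrant. Indeed, if the distance between the two points is small compared with the distance from $(r,\sqrt{\tau'})$ to the origin, the first term suffices by uniform continuity. Otherwise the second term suffices.

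Choose $\tau'\in[\tau,\tau+(1+\delta)v]$ with
\[
 V(r,\tau+(1+\delta)v)-V(r,\tau)=\tfrac{1+\delta}2\,v\,W(r,\tau').
\]
Since $|\rho(\theta)-r|\le\theta$ and $v^{t/2}\le\E\|X\|^t$, \eqref{taylor} gives
\[
 \E V(\|x+X\|,\tau)\le V(r,\tau+(1+\delta)v)+C'\E\|X\|^t ,
\]
with $C'=C'(t,p,\delta)$. Take $\tau=(1+\delta)\tau_i$ and sum, to get $\E\|S_n\|^t\le(1+\delta)^{t/2}K_{t,p}B^t+C'A^{(t)}$.

\emph{The lower bound.} The space $\X$ contains an isometric copy of $L^p(\{-1,1\}^n)$ with the uniform measure, so we work in the latter space. Let $\pi_k$ be its coordinate functions. Fix $\delta\in(0,1)$ and put $u_k:=\delta^2+1-k/n$. Start with an extra step from $0$ to the constant function $Y_0:=\vp_0\delta$. With $R_k:=\|Y_k\|$, continue for $1\le k\le n$ by
\[
 Y_k-Y_{k-1}:=\begin{cases}h\vp_kY_{k-1}/R_{k-1}&\text{if }R_{k-1}>z\sqrt{u_{k-1}},\\
 h\vp_k\pi_kY_{k-1}/R_{k-1}&\text{otherwise.}\end{cases}
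\]
This martingale has $\sum v_i=1+\delta^2$ and $A^{(t)}=\delta^t+nh^t$. In the first case, $R_k=|R_{k-1}+h\vp_k|$. In the second, since $Y_{k-1}$ does not involve $\pi_k$,
\[
 R_k=\big(\tfrac12|R_{k-1}+h|^p+\tfrac12|R_{k-1}-h|^p\big)^{1/p}\ge R_{k-1}.
\]
So, for large $n$, all $R_k\ge\frac\delta2\min(1,z)$, and in the second case $R_k=R_{k-1}+dh^2/(2R_{k-1})+O(h^3)$. Here and below the implied constants may depend on $\delta$.

For $\delta^2\le\tau\le2$, the functions $V_{\rho\rho}$ and $V_\tau$ are continuous and piecewise smooth, with first derivatives $O((1+\rho)^t)$. By Lemma~\ref{lem:V}(i), the terms of order $h^2$ in Taylor's formula cancel in both cases. Thus
\[
 \E_{k-1}V(R_k,u_k)=V(R_{k-1},u_{k-1})+O\big(h^3(1+R_{k-1})^t\big).
\]
The moments $\E R_k^t$ are bounded, by Corollary~\ref{cor:two}. Summing over $k$, we find that, as $n\to\infty$,
\[
 \E V(R_n,\delta^2)\to V(\delta,1+\delta^2)\ge V(0,1)=K_{t,p}.
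\]
Finally, $\psi(\xi)/\xi^t\to1$ as $\xi\to\infty$. So for each $\vp>0$ there is a $C_\vp$, not depending on $\delta$, with $V(\rho,\delta^2)\le(1+\vp)\rho^t+C_\vp\delta^t$. Letting $n\to\infty$, then $\delta\to0$, and then $\vp\to0$, we obtain \eqref{goal} with $K=K_{t,p}$. This proves the lower bounds in \eqref{exact} and \eqref{allt}.
\end{proof}

\end{document}
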